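# On Approximate Controllability of Damage Evolution in an Elastic Body by a Localized Surface Traction

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which damage evolutions can be produced in a quasistatic elastic body by a traction of unrestricted size acting on an arbitrarily small boundary patch. The damage field lowers the stiffness and obeys a parabolic equation with a strain-dependent source and no irreversibility constraint. In every dimension $N\ge2$ we determine the closure of the attainable damage fields for two classes of sources.

For bounded sources, a Lipschitz isotropic material and a $C^2$ patch, the closure is the solution set of a scalar differential inclusion, provided its largest solution stays uniformly above the prescribed lower barrier. This set does not depend on the body force. For coercive quadratic sources, damage that saturates at a positive stiffness, zero body force and a Lipschitz isotropic or analytic material, the closure consists of all subsolutions of the unloaded damage equation. In both cases the traction has the effect of a distributed control. We also show that boundedness in the first result and saturation in the second cannot be dropped.

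## 1 Introduction

In the theory of Frémond and Nedjar [7], the state of a material is recorded by a scalar field $\zeta$, equal to one where the material is intact and to zero where it has lost all stiffness. In the quasistatic regime this leads to the system
$$-\operatorname{div}\big(\zeta A\mathbf e(\mathbf u)\big)=\mathbf f,\qquad \zeta'-\kappa\Delta\zeta=\phi(x,\mathbf e(\mathbf u),\zeta).$$
Kogut and Leugering [9] proposed to steer it by a surface traction, so as to track a displacement and keep the damage small while respecting a barrier $\zeta\ge\zeta_*(x)$. They obtain an optimal traction under a weak continuity hypothesis on $\phi$, assuming that at least one admissible process exists. They leave the verification of that assumption open.

Existence of optimal boundary forces and optimality conditions for related models were studied in [4, 5, 16]. Null controllability is known for parabolic–elliptic systems with interior controls and zero-order coupling [6]. We know of no published description of the damage evolutions that boundary forces can produce.

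In this paper we give such a description for two classes of sources. The traction is supported in an arbitrarily small patch $\gamma$, and its size is not restricted.

The first class consists of bounded sources, which arise by truncation, as in the existence theory [10]. Let the material be isotropic with Lipschitz moduli, let $\gamma$ be of class $C^2$, and suppose that the largest solution of
$$\inf_{\mathbf e}\phi(x,\mathbf e,\zeta)\le\zeta'-\kappa\Delta\zeta\le\sup_{\mathbf e}\phi(x,\mathbf e,\zeta)$$
stays uniformly above the barrier. Then every solution of these inequalities that respects the barrier is a uniform limit of admissible damage fields, whatever the body force (Theorem 2). In particular admissible processes exist, and the damage due to a body force can be suppressed to any accuracy.

The second class consists of coercive quadratic sources, with damage that saturates at a positive stiffness. The material may be Lipschitz isotropic, or anisotropic and analytic. For zero body force, the limits of damage evolutions are exactly the subsolutions of the unloaded equation (Theorem 3). The approximation holds for every weak solution generated by the control. Theorem 4 shows that quadratic sources do not allow suppression, and that controllability fails if the barrier is merely a state constraint.

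The linear tool is Runge approximation, obtained by the duality argument of Lax [12] and Malgrange [14]. The localized potentials of [8] and, for elasticity, of [2] are close relatives. It lets us prescribe the strain in small cubes that nearly fill the body, at the price of enormous strains in the thin walls between them. The difficulty is that these strains change the coefficient for which the traction was computed.

For bounded sources we resolve this by a fixed point argument, in the spirit of [3]. For quadratic sources we use short, strong pulses, a familiar device in nonlinear control (see [17]), and compute the traction *as if the walls were already fully damaged*. The error made in doing so is bounded by the damage produced in the walls. It is therefore controlled by their volume, however large the traction is.

## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with Lipschitz boundary. Let $S\subset\partial\Omega$ be closed and of positive surface measure, let $\Gamma=\partial\Omega\setminus S$, and let $\gamma$ be a nonempty relatively open subset of $\Gamma$. We fix $T,\kappa>0$, put $\Omega_T=(0,T)\times\Omega$, and write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

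The space $H^1(\Omega;\Gamma)$ is the $H^1$-closure of the smooth functions that vanish on $\Gamma$. We define $H^1(\Omega;S)$ likewise and put $V=H^1(\Omega;S)^N$. The strain $\mathbf e(\mathbf u)=\frac12(\nabla\mathbf u+\nabla\mathbf u^t)$ takes values in the space $\mathbb S^N$ of symmetric matrices. By Korn's inequality, $\|\mathbf e(\mathbf u)\|$ is an equivalent norm on $V$.

For a bounded open interval $I$, the space of controls $\mathscr P(I)$ consists of the boundary values of those fields in $C_0^\infty(I\times\mathbb R^N)^N$ whose support does not meet $I\times(\partial\Omega\setminus\gamma)$.

The elasticity tensor $A(x)$ is a symmetric operator on $\mathbb S^N$, defined in a neighbourhood of $\overline\Omega$, with
$$\kappa_1|\mathbf e|^2\le A(x)\mathbf e\cdot\mathbf e\le\kappa_2|\mathbf e|^2,\qquad\kappa_1>0.\tag{1}$$
We always assume one of the following:

- (A$_1$) $A$ is isotropic, with Lipschitz continuous Lamé moduli;
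- (A$_2$) $A$ is real analytic.

We need the following unique continuation theorem. The first case is due to Lin, Nakamura, Uhlmann and Wang [13, Theorem 1.2]. The second follows from the analyticity of solutions [15].

**Theorem 1.** *Let $O$ be a connected open set on which $A$ is defined. Suppose that either (A$_1$) holds and $a>0$ is locally Lipschitz in $O$, or (A$_2$) holds and $a>0$ is constant. If $\mathbf z\in H^1_{loc}(O)^N$ satisfies $\operatorname{div}(aA\mathbf e(\mathbf z))=0$ and vanishes in a ball, then $\mathbf z=0$ in $O$.*

Let $a$ be measurable on $I\times\Omega$ and lie between two positive constants. For $\mathbf f\in L^2(I\times\Omega)^N$ and $\mathbf p\in L^2(I\times\Gamma)^N$, we denote by $\mathbf u[a,\mathbf p,\mathbf f]\in L^2(I;V)$ the unique solution of
$$\int_\Omega aA\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf v)\,dx=\int_\Omega\mathbf f\cdot\mathbf v\,dx+\int_\Gamma\mathbf p\cdot\mathbf v\,d\mathscr H^{N-1}\quad\forall\,\mathbf v\in V,\ \text{a.e. }t.\tag{2}$$

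**Lemma 1.** *Let $\mathbf e$ and $\bar{\mathbf e}$ be the strains of $\mathbf u[a,\mathbf p,\mathbf f]$ and $\mathbf u[\bar a,\mathbf p,\bar{\mathbf f}]$. For a.e. $t$,*
$$\|\mathbf e-\bar{\mathbf e}\|^2\le C\int_\Omega|a-\bar a|^2\min\{|\mathbf e|,|\bar{\mathbf e}|\}^2\,dx+C\|\mathbf f-\bar{\mathbf f}\|^2.\tag{3}$$
*The constant depends only on $\Omega,S,\kappa_1,\kappa_2$ and a positive lower bound for $a,\bar a$.*

*Proof.* Test the difference of the two equations with the difference of the solutions. We have
$$aA\mathbf e-\bar aA\bar{\mathbf e}=aA(\mathbf e-\bar{\mathbf e})+(a-\bar a)A\bar{\mathbf e}=\bar aA(\mathbf e-\bar{\mathbf e})+(a-\bar a)A\mathbf e .$$
Use the first expression where $|\bar{\mathbf e}|\le|\mathbf e|$ and the second elsewhere. The inequalities of Korn and Young give (3). ∎

By dominated convergence, $\mathbf u[a,\mathbf p,\mathbf f]\in L^2(I;V)$ thus depends continuously on $(a,\mathbf p)\in L^2\times L^2$, as long as $a$ stays between fixed positive constants.

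**Definition 1.** Let $F\in L^1(\Omega_T)$. We say that $\zeta$ solves $\zeta'-\kappa\Delta\zeta=F$ if
$$\zeta\in C([0,T];L^2(\Omega))\cap L^\infty(\Omega_T),\qquad\zeta-1\in L^2(0,T;H^1(\Omega;\Gamma)),$$
and, for every bounded $y\in H^1(\Omega;\Gamma)$,
$$\frac d{dt}\int_\Omega\zeta y\,dx+\kappa\int_\Omega\nabla\zeta\cdot\nabla y\,dx=\int_\Omega Fy\,dx\quad\text{in }\mathscr D'(0,T).$$

This includes the boundary conditions $\zeta=1$ on $\Gamma$ and $\partial\zeta/\partial\nu=0$ on $S$. All time-dependent test functions used below are bounded and belong to $L^2(0,T;H^1(\Omega;\Gamma))$. The corresponding chain rules follow by mollification in time.

Let $H(t)$ be the semigroup generated by $\kappa\Delta$ with form domain $H^1(\Omega;\Gamma)$. It is positive, contractive in $L^\infty$, and strongly continuous on $H^1(\Omega;\Gamma)$. For $0<t\le T$ it satisfies (see [18])
$$\|H(t)y\|_{H^1}\le Ct^{-1/2}\|y\|,\qquad\|H(t)y\|_{L^\infty}\le Ct^{-N/(2q)}\|y\|_{L^q}.\tag{4}$$
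Suppose that $y'-\kappa\Delta y=cy+\rho$ with zero initial and boundary data and $|c|\le L$. Let $Y$ be the solution for $c=0$. Duhamel's formula and comparison give, for $q>1+N/2$,
$$\|y\|_{L^\infty(\Omega_T)}\le C\|\rho\|_{L^q(\Omega_T)},\qquad\text{and}\qquad e^{-LT}Y\le y\le e^{LT}Y\ \text{ if }\rho\ge0.\tag{5}$$

## 3 Runge Approximation on Small Cubes

For $0<h<1$, take the closed cubes of the grid $h\mathbb Z^N$ that lie in $\Omega$, and shrink each about its centre $x_j$ by the factor $1-h$. We obtain pairwise disjoint closed cubes $K_j$, called *cells*. Let $K$ be their union. The set $G=\Omega\setminus K$ of *walls* is open and connected, and $|G|\to0$ as $h\to0$.

For a function $y$, let $y^h$ equal its spatial mean on each cell and zero on $G$. The maps $y\mapsto y^h$ are contractions in $L^2(\Omega)$ and in $L^2(I\times\Omega)$. They converge strongly to the identity, hence uniformly on compact sets. Also $\|A-A^h\|_{L^\infty(K)}\to0$.

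**Lemma 2.** *Let $a$ be as in (2). Assume that either $a$ is constant on $I\times G$, or (A$_1$) holds and $a(t,\cdot)$ is locally Lipschitz on $\Omega\cup\gamma$ for a.e. $t$. Let $E\in L^2(I\times\Omega;\mathbb S^N)$ and $\mathbf u_d,\mathbf f\in L^2(I\times\Omega)^N$. Writing $\mathbf u=\mathbf u[a,\mathbf p,\mathbf f]$, and $\|\cdot\|_K$ for the norm of $L^2(I\times K)$, we have*
$$\inf_{\mathbf p\in\mathscr P(I)}\Big(\|\mathbf e(\mathbf u)-E^h\|_K+\|\mathbf u-\mathbf u_d^h\|_K\Big)\le C\Big(\|(aA-a^hA^h)E^h\|_K+h\|E\|_K+h\|\mathbf f\|_K\Big).\tag{6}$$
*The constant depends only on $N,\kappa_1$ and the lower bound of $a$.*

*Proof.* On $K_j$ put $\mathbf w=\mathbf u_d^h+E^h(x-x_j)+\mathbf r$, where $\mathbf r(t)\in H_0^1(K_j)^N$ is chosen so that $-\operatorname{div}(aA\mathbf e(\mathbf w))=\mathbf f$ in $K_j$. Since $a^hA^hE^h$ is constant on the cell,
$$\int_{K_j}aA\mathbf e(\mathbf r)\cdot\mathbf e(\mathbf r)\,dx=\int_{K_j}\big[\mathbf f\cdot\mathbf r-(aA-a^hA^h)E^h\cdot\mathbf e(\mathbf r)\big]dx .$$
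Moreover $\|\mathbf r\|_K\le Ch\|\mathbf e(\mathbf r)\|_K$. Hence $\mathbf w$ satisfies the bound required of $\mathbf u$ in (6).

It remains to show that $\mathbf w_0=\mathbf w-\mathbf u[a,0,\mathbf f]$ lies in the closure of
$$X=\{\mathbf u[a,\mathbf p,0]|_K:\mathbf p\in\mathscr P(I)\}$$
in the Hilbert space $L^2(I;H^1(K)^N)$. Let $\mathbf F$ be orthogonal to $X$, and define $\mathbf z\in L^2(I;V)$ by
$$\int_\Omega aA\mathbf e(\mathbf z)\cdot\mathbf e(\mathbf v)\,dx=(\mathbf F(t),\mathbf v)_{H^1(K)}\quad\forall\,\mathbf v\in V.\tag{7}$$
Taking $\mathbf v=\mathbf u[a,\mathbf p,0]$ gives $\int_I\int_\gamma\mathbf p\cdot\mathbf z=0$ for all $\mathbf p\in\mathscr P(I)$. So $\mathbf z(t)=0$ on $\gamma$ for a.e. $t$.

Take a small ball $B$ centred on $\gamma$ whose closure meets neither $K$ nor $\partial\Omega\setminus\gamma$. Extend $\mathbf z(t)$ by zero to $B\setminus\Omega$. Extend $a(t)$ to $B$ as a constant or as a positive Lipschitz function, according to the case. By (7), the extension of $\mathbf z(t)$ is an $H^1$ solution of the homogeneous system in the connected set $G\cup B$. Theorem 1 gives $\mathbf z(t)=0$ in $G$. Thus $\mathbf z(t)\in H_0^1(K_j)^N$ for every $j$.

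Now extend $\mathbf w_0(t)$ to an element of $V$ and insert it in (7). Since $\mathbf w_0$ solves the homogeneous system in each cell,
$$(\mathbf F(t),\mathbf w_0(t))_{H^1(K)}=\sum_j\int_{K_j}aA\mathbf e(\mathbf w_0)\cdot\mathbf e(\mathbf z)\,dx=0 .$$
Hence $\mathbf w_0\in X^{\perp\perp}=\overline X$. ∎

## 4 The Model of Controlled Damage Evolution

Given $\mathbf f\in L^2(\Omega_T)^N$ and a measurable initial field with $\zeta_*\le\zeta_0\le1$, we consider
$$-\operatorname{div}\sigma=\mathbf f,\quad\sigma=g(\zeta)A\mathbf e(\mathbf u),\qquad\mathbf u=0\text{ on }S,\quad\sigma\nu=\mathbf p\text{ on }\Gamma,\tag{8}$$
$$\zeta'-\kappa\Delta\zeta=\phi(x,\mathbf e(\mathbf u),\zeta)+\xi,\qquad\zeta(0)=\zeta_0,\tag{9}$$
$$\zeta_*\le\zeta\le1\quad\text{a.e. in }\Omega_T.\tag{10}$$
Equation (9) is understood in the sense of Definition 1. Condition (10) can be read in two ways. In [9] it is a state constraint, and processes that violate it are discarded.

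**Definition 2.** Let $g(\zeta)=\zeta$, $\xi=0$, and let $\zeta_*:\Omega\to[0,1]$ be measurable. The set $\Xi$ of admissible solutions consists of the triplets $(\mathbf p,\zeta,\mathbf u)$ such that $\mathbf p\in L^2((0,T)\times\Gamma)^N$, $\mathbf u\in W_\zeta$, identity (2) holds with $a=\zeta$ for smooth $\mathbf v$ vanishing on $S$, and (9)–(10) hold with an integrable source.

Here $W_\zeta$ is the weighted space of [9, Section 2]. We use only that $L^2(0,T;V)\subset W_\zeta\subset L^2(\Omega_T)^N$ and that its elements have integrable strains. Unlike [9], we impose neither a bound on $\mathbf p$ nor a boundary value on $\zeta_*$.

We say that $\phi$ has **property $(\mathfrak B)$** if it is continuous on $\overline\Omega\times\mathbb S^N\times[0,1]$, bounded in modulus by $M$, $L$-Lipschitz in $\zeta$, and $\phi(x,\mathbf e,1)\le0$.

In the second reading the material saturates at the level $\zeta_*$, and $\xi$ is the reaction of the constraint.

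**Definition 3.** Let $\zeta_*\in[0,1)$ be constant, and let $g$ be positive and Lipschitz on $[\zeta_*,1]$. A *weak solution with saturation* is a pair $(\zeta,\mathbf u)$ such that $\mathbf u=\mathbf u[g(\zeta),\mathbf p,\mathbf f]$ and (9)–(10) hold for some $\xi\in L^1(\Omega_T)$ with
$$\xi\ge0\ \text{ on }\{\zeta<1\},\qquad\xi\le0\ \text{ on }\{\zeta>\zeta_*\}.\tag{11}$$

In this setting we say that a continuous $\phi$ on $\overline\Omega\times\mathbb S^N\times[\zeta_*,1]$ has **property $(\mathfrak Q)$** if $\phi_0(x,\zeta):=\phi(x,0,\zeta)$ is $L$-Lipschitz in $\zeta$ and
$$\phi(x,\mathbf e,\zeta)\le\phi_0(x,\zeta),\qquad|\phi(x,\mathbf e,\zeta)+b(\zeta)Q(x,\mathbf e)|\le C.\tag{12}$$
Here $b$ is Lipschitz, $Q$ is continuous on $\overline\Omega\times\mathbb S^N$ and positively 2-homogeneous in $\mathbf e$, and for some $c_0>0$,
$$b(\zeta)\ge c_0(\zeta-\zeta_*),\quad Q(x,\mathbf e)\ge c_0|\mathbf e|^2,\quad|Q(x,\mathbf e)-Q(x,\bar{\mathbf e})|\le C(|\mathbf e|+|\bar{\mathbf e}|)|\mathbf e-\bar{\mathbf e}|.\tag{13}$$

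*Remark 1.* Property $(\mathfrak Q)$ covers the source of Frémond–Nedjar type
$$g(\zeta)=\zeta,\qquad\phi=\lambda_w-\lambda_D\frac{1-\zeta}\zeta-\frac{\lambda_u}2|\mathbf e|^2,\qquad\zeta_*,\lambda_u>0.$$
It also covers the gradient flow of the Ambrosio–Tortorelli energy [1] in elasticity, where $\zeta_*=0$, $g=k+\zeta^2$ with $k>0$, and $\phi=\lambda(1-\zeta)-\zeta A\mathbf e\cdot\mathbf e$.

**Proposition 1.** *Under $(\mathfrak Q)$, a weak solution with saturation exists for every $\mathbf p\in L^2((0,T)\times\Gamma)^N$.*

*Proof.* With $\phi^\pm$ the positive and negative parts of $\phi$, put
$$\phi_k=\min\{\phi^+,k\}\min\{1,k(1-\zeta)\}-\min\{\phi^-,k\}\min\{1,k(\zeta-\zeta_*)\}.$$
Extend $\phi_k$ and $g$ outside $[\zeta_*,1]$ by their values at the endpoints. Since $\phi_k$ is bounded and continuous, Lemma 1 and Schauder's theorem give a solution $(\zeta_k,\mathbf u_k)$ of (8)–(9) with source $\phi_k$ and $\xi=0$. The maximum principle gives (10).

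The $\mathbf u_k$ are bounded in $L^2(0,T;V)$, and the right-hand sides $F_k$ satisfy $|F_k|\le C(1+|\mathbf e(\mathbf u_k)|^2)$. Testing with $\zeta_k-1$ bounds $\zeta_k$ in $L^2(0,T;H^1)$. Also $\zeta_k'$ is bounded in $L^1(0,T;H^{-N})$. By [19, Corollary 4], a subsequence converges in $L^2(\Omega_T)$ to some $\zeta$. Lemma 1 gives $\mathbf u_k\to\mathbf u=\mathbf u[g(\zeta),\mathbf p,\mathbf f]$ strongly in $L^2(0,T;V)$.

Consequently the $F_k$ are equi-integrable. We may assume that $F_k\rightharpoonup\phi(x,\mathbf e(\mathbf u),\zeta)+\xi$ in $L^1$, and that $\zeta_k$ and $\mathbf e(\mathbf u_k)$ converge a.e. Then $\liminf F_k\ge\phi(x,\mathbf e(\mathbf u),\zeta)$ a.e. on $\{\zeta<1\}$, and $\limsup F_k\le\phi(x,\mathbf e(\mathbf u),\zeta)$ a.e. on $\{\zeta>\zeta_*\}$. This gives (11). Finally,
$$\max_t\|\zeta_k-\zeta_l\|^2\le2\int_{\Omega_T}(|F_k|+|F_l|)|\zeta_k-\zeta_l|\,dxdt\to0,$$
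so $\zeta$ is continuous in $L^2(\Omega)$ and solves (9). ∎

We do not claim uniqueness, except for the *unloaded* problem $\mathbf f=0$, $\mathbf p=0$, in which $\mathbf u=0$. Let $\zeta$ be any weak solution with saturation on $[s,T]$, and let $\tilde\zeta$ be an unloaded one. Test the difference of their equations with $(\zeta-\tilde\zeta)^+$. By (11), (12) and Gronwall's lemma,
$$\|(\zeta-\tilde\zeta)^+(t)\|^2+2\kappa\int_s^t\|\nabla(\zeta-\tilde\zeta)^+\|^2\le e^{2L(t-s)}\|(\zeta-\tilde\zeta)^+(s)\|^2.\tag{14}$$
If both solutions are unloaded, (14) also holds without the positive parts. The unloaded problem therefore defines a continuous semigroup $R(t)$ on
$$Z=\{z\in L^2(\Omega):\zeta_*\le z\le1\},$$
and every weak solution with saturation is a *subsolution*, meaning that
$$\zeta(t)\le R(t-s)\zeta(s)\qquad\text{for }0\le s\le t\le T.\tag{15}$$
By the construction in Proposition 1, the right-hand side $\phi_0+\xi$ of an unloaded solution is bounded in modulus by $\max|\phi_0|$.

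## 5 Controllability Theorem for Bounded Sources

Assume $(\mathfrak B)$, and extend $\phi$ outside $0\le\zeta\le1$ by its values at the endpoints. The functions
$$\phi_{\inf}(x,\zeta)=\inf_{\mathbf e}\phi(x,\mathbf e,\zeta),\qquad\phi_{\sup}(x,\zeta)=\sup_{\mathbf e}\phi(x,\mathbf e,\zeta)$$
are measurable in $x$ and $L$-Lipschitz in $\zeta$. Let $\mathscr I$ be the set of fields that satisfy (10), $\zeta(0)=\zeta_0$, and
$$\phi_{\inf}(x,\zeta)\le\zeta'-\kappa\Delta\zeta\le\phi_{\sup}(x,\zeta).\tag{16}$$
This set is closed in $L^\infty(\Omega_T)$ and contains every admissible damage field.

Let $\zeta^{\max}$ solve $\zeta'-\kappa\Delta\zeta=\phi_{\sup}(x,\zeta)$ with initial value $\zeta_0$. By comparison, $\zeta\le\zeta^{\max}\le1$ for all $\zeta\in\mathscr I$. Thus $\zeta^{\max}\ge\zeta_*$ is necessary for $\Xi\ne\emptyset$. The strict form of this condition is sufficient.

**Theorem 2.** *Assume $(\mathfrak B)$ and (A$_1$), let $\gamma$ be of class $C^2$, and suppose that*
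$$\operatorname*{ess\,inf}_{\Omega_T}\,(\zeta^{\max}-\zeta_*)>0.\tag{17}$$
*Then for all $\mathbf f,\mathbf u_d\in L^2(\Omega_T)^N$ and every $\bar\zeta\in\mathscr I$ there are $(\mathbf p_n,\zeta_n,\mathbf u_n)\in\Xi$ with $\mathbf p_n\in\mathscr P(0,T)$ such that*
$$\zeta_n\to\bar\zeta\ \text{ in }L^\infty(\Omega_T),\qquad\mathbf u_n\to\mathbf u_d\ \text{ in measure.}$$
*In particular $\Xi\neq\emptyset$, and the $L^\infty$-closure of the admissible damage fields is $\mathscr I$.*

*Proof. Step 1: moving away from the barrier.* Write
$$\bar F:=\bar\zeta'-\kappa\Delta\bar\zeta=(1-\theta)\phi_{\inf}(x,\bar\zeta)+\theta\phi_{\sup}(x,\bar\zeta)$$
with measurable $\theta:\Omega_T\to[0,1]$. For $0<\lambda\le1$, let $\zeta^\lambda$ solve the same semilinear problem with $\theta+\lambda(1-\theta)$ in place of $\theta$. Then $\zeta^\lambda\le1$, and $\zeta^1=\zeta^{\max}$.

The difference $\zeta^\lambda-\bar\zeta$ satisfies the linear equation preceding (5), with $\rho=\lambda(\phi_{\sup}(x,\bar\zeta)-\bar F)\ge0$. Hence $\zeta^\lambda\to\bar\zeta$ uniformly as $\lambda\to0$, and
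$$\zeta^\lambda-\bar\zeta\ge\lambda e^{-2LT}(\zeta^{\max}-\bar\zeta).$$
It follows that $\zeta^\lambda-\zeta_*\ge\lambda e^{-2LT}(\zeta^{\max}-\zeta_*)$ and $\zeta^\lambda\in\mathscr I$. By (17) and a diagonal argument, we may assume that $\bar\zeta\ge\zeta_*+2\delta$ for some $\delta>0$.

*Step 2: the desired strain.* Fix $\varepsilon>0$ and a dense sequence $\{E_i\}$ in $\mathbb S^N$. The range of $\phi(x,\cdot,\zeta)$ is an interval. So for a.e. $(t,x)$ there is a first index $i$ with $|\phi(x,E_i,\bar\zeta)-\bar F|<\varepsilon$. Discarding large indices, we obtain $E\in L^\infty(\Omega_T;\mathbb S^N)$ such that
$$|\phi(x,E,\bar\zeta)-\bar F|<\varepsilon$$
outside a set of measure $\varepsilon$. Choose $0<\eta<\varepsilon$ so that $|\mathbf e-E|\le\eta$ implies $|\phi(x,\mathbf e,\bar\zeta)-\phi(x,E,\bar\zeta)|\le\varepsilon$.

*Step 3: a continuous choice of traction.* Let $\mathscr C$ be the set of solutions of $z'-\kappa\Delta z=F$, $z(0)=\zeta_0$, with $|F|\le M$. It is convex and compact in $L^2(\Omega_T)$. By the local $W^{2,1}_q$ estimates in the interior and at $\gamma$ [11, Chapter IV], each $z(t,\cdot)$ with $t>0$ is locally Lipschitz on $\Omega\cup\gamma$.

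Lemma 2 therefore applies to $a_z=\min\{1,\max\{\delta,z\}\}$. These coefficients form a compact subset of $L^2(\Omega_T)$, and $E$ is bounded. So the right-hand side of (6) tends to zero with $h$, uniformly in $z\in\mathscr C$. We can thus fix $h$ so that $T|G|\le\varepsilon$ and every $z\in\mathscr C$ admits $\mathbf p_z\in\mathscr P(0,T)$ for which $\mathbf u=\mathbf u[a_z,\mathbf p_z,\mathbf f]$ satisfies
$$\|\mathbf e(\mathbf u)-E\|_K+\|\mathbf u-\mathbf u_d\|_K<\eta\sqrt\varepsilon.\tag{18}$$

By Lemma 1, the same traction gives (18) throughout a neighbourhood of $z$ in $\mathscr C$. Take a finite cover by such neighbourhoods and a subordinate continuous partition of unity $\{\alpha_i\}$. Put
$$\mathbf P(z)=\sum_i\alpha_i(z)\mathbf p_{z_i}.$$
The left-hand side of (18) is convex in the traction. Hence $\mathbf u_z=\mathbf u[a_z,\mathbf P(z),\mathbf f]$ satisfies (18) for all $z\in\mathscr C$.

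*Step 4: the fixed point.* Map $z\in\mathscr C$ to the element of $\mathscr C$ with right-hand side $\phi(x,\mathbf e(\mathbf u_z),z)$. This map is continuous, so it has a fixed point $\zeta$. The maximum principle gives $\zeta\le1$.

Put $\rho=\phi(x,\mathbf e(\mathbf u_\zeta),\bar\zeta)-\bar F$. By Step 2, (18) and Chebyshev's inequality,
$$|\rho|\le2\varepsilon\quad\text{and}\quad|\mathbf u_\zeta-\mathbf u_d|\le\varepsilon$$
outside a set of measure $3\varepsilon$. Since $|\rho|\le2M$, we have $\rho\to0$ in every $L^q$, $q<\infty$, as $\varepsilon\to0$. Estimate (5) gives $\zeta\to\bar\zeta$ uniformly. For small $\varepsilon$ we then have $\zeta\ge\zeta_*+\delta$, so $a_\zeta=\zeta$ and $(\mathbf P(\zeta),\zeta,\mathbf u_\zeta)\in\Xi$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\inf_{\Xi}\int_{\Omega_T}\Big(|\zeta-1|+\min\{1,|\mathbf u-\mathbf u_d|^2\}\Big)dxdt=\int_{\Omega_T}(1-\zeta^{\max})\,dxdt .$$
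*In particular, this value is independent of $\mathbf f$, $\mathbf u_d$ and $\gamma$.*

For example, let $\phi=-\min\{|\mathbf e|^2,M\}$, $\zeta_0=1$ and $\operatorname{ess\,sup}\zeta_*<1$. Then $\zeta^{\max}=1$, and the damage caused by any body force can be kept uniformly as small as we wish.

## 6 Controllability Theorem for Quadratic Sources

In this section we assume $(\mathfrak Q)$, and "solution" means weak solution with saturation. The main step is to show that a single pulse can lower the damage field by any prescribed profile.

**Proposition 2.** *Let $\mathbf f\in L^2(\Omega_T)^N$, let $z_0,z_1\in Z$ with $z_1\le z_0$, and let $\varepsilon>0$. There are $\mathbf P\in\mathscr P(0,1)$ and $r,\tau_0>0$ with the following property. Suppose that $0<\tau\le\tau_0$ and*
$$\mathbf p(t)=\tau^{-1/2}\,\mathbf P\Big(\frac{t-t_0}\tau\Big)\quad\text{on }[t_0,t_0+\tau]\subset[0,T].\tag{19}$$
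*Then every solution with $\|\zeta(t_0)-z_0\|\le r$ satisfies*
$$\max_{0\le s\le1}\|\zeta(t_0+\tau s)-(1-s)z_0-sz_1\|\le\varepsilon,\qquad\int_{t_0}^{t_0+\tau}\|\nabla\zeta\|^2dt\le\varepsilon.\tag{20}$$

*Proof. Step 1: the reference process.* Fix $\delta>0$ with $\delta|\Omega|^{1/2}\le\varepsilon/2$. On the cells put
$$y_0=z_0^h,\qquad y_1=\max\big\{z_1^h,\min\{z_0^h,\zeta_*+\delta\}\big\}.$$
Then $y_1\le y_0$ and $|y_1-z_1^h|\le\delta$. On each cell, either $y_1=y_0$ or $y_1\ge\zeta_*+\delta$. Define
$$\bar\zeta(s)=(1-s)y_0+sy_1\ \text{ on }K,\qquad\bar\zeta(s)=\zeta_*\ \text{ on }G.$$
On the cells where $y_1<y_0$, let
$$E(s,x)=\left(\frac{y_0-y_1}{b(\bar\zeta)\,Q(x,\mathrm{Id})}\right)^{1/2}\mathrm{Id},$$
and let $E=0$ elsewhere. Then $E$ is bounded independently of $h$, $\sup_{[0,1]\times K}|E-E^h|\to0$ as $h\to0$, and
$$\partial_s\bar\zeta=-b(\bar\zeta)Q(x,E)\quad\text{on }K.\tag{21}$$

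*Step 2: choice of parameters.* Let $0<\eta<1$. The constants $C$ below depend on $\delta$ and on the structural data, but not on $\eta$, $h$, $\mathbf P$, $\tau$ or the solution. We make three choices, in this order.

(a) Take $h$ so small that $|G|\le\eta$, $\|\bar\zeta(0)-z_0\|^2\le\eta$, and
$$\max_s\|\bar\zeta(s)-(1-s)z_0-sz_1\|\le\varepsilon/2+\eta.\tag{22}$$
The coefficient $g(\bar\zeta)$ is constant on the walls and independent of $x$ on each cell. For $h$ small enough, Lemma 2 therefore gives $\mathbf P\in\mathscr P(0,1)$ such that the strain $\bar{\mathbf e}$ of $\mathbf u[g(\bar\zeta),\mathbf P,0]$ satisfies
$$\int_0^1\!\!\int_K|\bar{\mathbf e}-E|^2\,dxds\le\eta.\tag{23}$$

(b) Choose $\chi\in C_0^\infty(\operatorname{int}K)$ and $\psi\in C_0^\infty(\Omega)$, with values in $[0,1]$ and $\psi=1$ on $K$, such that
$$|\{x\in\Omega:\chi<1\}|\le2\eta,\qquad\int_0^1\!\!\int_U|\bar{\mathbf e}|^2\,dxds\le\eta,\quad U:=\{x\in\Omega:\psi<1\}.\tag{24}$$
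This is possible because $\bar{\mathbf e}$ is now a fixed square integrable function. Put $\theta=\psi-\chi$ and $\omega=1-\psi$. Then $\chi+\theta+\omega=1$ and $\theta=1$ on $G\setminus U$. Both $\theta$ and $\omega$ vanish where $\chi=1$.

(c) Put $r=\eta^{1/2}$. Take $\tau_0$ so that $\tau_0(1+\|\nabla\chi\|^2+\|\nabla\psi\|^2)\le\eta$ and $\int_J\|\mathbf f\|^2dt\le\eta$ for all intervals $J\subset(0,T)$ of length at most $\tau_0$.

*Step 3: a local energy inequality.* Regard the solution as a function of $s=(t-t_0)/\tau$, and put $\mathbf e=\tau^{1/2}\mathbf e(\mathbf u)$. This is the strain of $\mathbf u[g(\zeta),\mathbf P,\tau^{1/2}\mathbf f]$, and $\int_0^1\|\tau^{1/2}\mathbf f\|^2ds\le\eta$. By (12),
$$\partial_s\zeta-\tau\kappa\Delta\zeta=-b(\zeta)Q(x,\mathbf e)+\tau\xi+\tau\rho,\qquad|\rho|\le C.$$

Let $(\vartheta,c)$ be one of the pairs $(\theta,\zeta_*)$, $(\chi,\bar\zeta)$, $(\omega,1)$. In each case:

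- $c$ is locally independent of $x$ on the support of $\vartheta$;
- $\vartheta^2(\zeta-c)$ is an admissible test function;
- $\xi(\zeta-c)\le0$, by (11);
- $\|\vartheta(\zeta-c)(0)\|^2\le4\eta$.

We test with this function and use
$$2|\vartheta(\zeta-c)\nabla\vartheta\cdot\nabla\zeta|\le\tfrac12\vartheta^2|\nabla\zeta|^2+2|\nabla\vartheta|^2$$
together with choice (c). This gives
$$\|\vartheta(\zeta-c)(s)\|^2+\tau\kappa\int_0^s\|\vartheta\nabla\zeta\|^2\le C\eta-2\int_0^s\!\!\int_\Omega\vartheta^2(\zeta-c)\big(b(\zeta)Q(x,\mathbf e)+\partial_sc\big).\tag{25}$$

*Step 4: the walls.* For the pair $(\theta,\zeta_*)$, the last integrand in (25) is at least $c_0^2\theta^2(\zeta-\zeta_*)^2|\mathbf e|^2$. Since $g$ is Lipschitz,
$$\int_0^1\!\!\int_{G\setminus U}|g(\zeta)-g(\zeta_*)|^2|\mathbf e|^2+\tau\int_0^1\|\theta\nabla\zeta\|^2\le C\eta.\tag{26}$$
The size of $\mathbf P$ does not enter this estimate.

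Put $Y(s)=\|\zeta(s)-\bar\zeta(s)\|^2$ and apply Lemma 1. We bound the minimum in (3) by $|\mathbf e|$ on $G\setminus U$, and by $|\bar{\mathbf e}|$ on $K\cup U$. On $K$ we also use $|\bar{\mathbf e}|^2\le C+2|\bar{\mathbf e}-E|^2$. By (23), (24) and (26),
$$\int_0^s\|\mathbf e-\bar{\mathbf e}\|^2\le C\eta+C\int_0^sY.\tag{27}$$

*Step 5: the cells.* Since $E$ is bounded and $|\zeta-\bar\zeta|\le1$, (13) implies
$$|\zeta-\bar\zeta|\,\big|b(\zeta)Q(x,\mathbf e)-b(\bar\zeta)Q(x,E)\big|\le C\big(|\zeta-\bar\zeta|^2+|\mathbf e-E|^2\big).$$
Also $Y\le\|\chi(\zeta-\bar\zeta)\|^2+2\eta$. We use (25) for the pair $(\chi,\bar\zeta)$, together with (21), (23) and (27), to get
$$Y(s)+\tau\kappa\int_0^s\|\chi\nabla\zeta\|^2\le C\eta+C\int_0^sY .$$
By Gronwall's lemma the left-hand side is at most $C\eta$, and so is that of (27).

*Step 6: the boundary layer.* By (24) and (27), $\int_0^1\int_U|\mathbf e|^2\le C\eta$. Inequality (25) for $(\omega,1)$ then gives $\tau\int_0^1\|\omega\nabla\zeta\|^2\le C\eta$. Adding the three gradient estimates, we obtain
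$$\max_sY(s)+\int_{t_0}^{t_0+\tau}\|\nabla\zeta\|^2dt\le C\eta .$$
For small $\eta$, this and (22) prove (20). ∎

Taking $t_0=0$, we see that for any body force, every $z\in Z$ with $z\le\zeta_0$ is approximately reachable in an arbitrarily short time. We now turn to whole evolutions.

**Definition 4.** A target is *attainable in the limit* in a given norm if there are $\mathbf p_n\in\mathscr P(0,T)$, tending to zero in $L^q(0,T;L^2(\Gamma)^N)$ for all $1\le q<2$, such that for every choice of corresponding solutions the fields $\zeta_n$ converge to it in that norm. For a final state we require this of $\zeta_n(T)$.

**Theorem 3.** *Consider the model with saturation. Assume $(\mathfrak Q)$, either (A$_1$) or (A$_2$), and $\mathbf f=0$.*

1. *A curve $\bar\zeta\in C([0,T];Z)$ with $\bar\zeta(0)=\zeta_0$ is attainable in the limit in $C([0,T];L^2(\Omega))$ if and only if it satisfies (15).*
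2. *Let $0\le m\in L^2(\Omega_T)$. Suppose that $\bar\zeta$ satisfies (9)–(11) with $\phi_0(x,\bar\zeta)-m$ in place of $\phi$. Then $\bar\zeta$ is attainable in the limit in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$.*
3. *A final state $z\in Z$ is attainable in the limit in $L^2(\Omega)$ if and only if $z\le R(T)\zeta_0$. If in addition $z-1\in H^1(\Omega;\Gamma)$, it is attainable in the limit in $H^1(\Omega)$.*

*The conditions in 1 and 3 remain necessary if arbitrary square integrable tractions on $\Gamma$ are allowed.*

*Proof.* Necessity follows from (15) and the continuity of $R(t)$.

*Part 1.* Put $t_j=jT/n$ and
$$\zeta^n(t)=R(t-t_{j-1})\bar\zeta(t_{j-1})\qquad\text{for }t_{j-1}<t\le t_j.$$
The set $\bar\zeta([0,T])$ is compact, and by (14) $R(t)\to\mathrm{Id}$ uniformly on compact sets as $t\to0$. Hence $\beta_n:=\sup_t\|\zeta^n-\bar\zeta\|\to0$. By (15), $\bar\zeta(t_j)\le\zeta^n(t_j)$.

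Fix $n$ and set $\varepsilon_n=n^{-2}$. For $j=n,\dots,1$, apply Proposition 2 with $z_0=\zeta^n(t_j)$, $z_1=\bar\zeta(t_j)$ and accuracy $\varepsilon_j$. Call the resulting data $\mathbf P_j,r_j,\tau_j$, and put
$$\varepsilon_{j-1}=\min\{n^{-2},\,e^{-LT}r_j/2\}.$$
Choose $\tau<\min\{T/n^2,\tau_1,\dots,\tau_n\}$ so that $\|\zeta^n(t_j-\tau)-\zeta^n(t_j)\|\le r_j/2$ for all $j$.

Let $\mathbf p_n$ be the pulse with profile $\mathbf P_j$ on $[t_j-\tau,t_j]$, and zero at all other times. Its $L^q$ norm is proportional to $\tau^{1/q-1/2}$. Decreasing $\tau$, we make this norm at most $1/n$ for $q=2-1/n$.

Let $\zeta$ be any corresponding solution. Suppose that $\|\zeta(t_{j-1})-\bar\zeta(t_{j-1})\|\le\varepsilon_{j-1}$, which is true for $j=1$. On $[t_{j-1},t_j-\tau]$ the body is unloaded, so
$$\|(\zeta-\zeta^n)(t)\|^2+2\kappa\int_{t_{j-1}}^t\|\nabla(\zeta-\zeta^n)\|^2\le e^{2LT}\varepsilon_{j-1}^2.\tag{28}$$
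In particular $\|\zeta(t_j-\tau)-\zeta^n(t_j)\|\le r_j$. Proposition 2 gives $\|\zeta(t_j)-\bar\zeta(t_j)\|\le\varepsilon_j$, which continues the induction. It also gives $\|\zeta(t)-\bar\zeta(t_j)\|\le\varepsilon_j+\beta_n$ during the pulse. These bounds and the uniform continuity of $\bar\zeta$ prove part 1.

*Part 2.* The proof of (14) shows that $\bar\zeta$ satisfies (15), so we may use the same controls. On $(t_{j-1},t_j)$ the difference $y=\zeta^n-\bar\zeta$ starts from zero and satisfies
$$\frac d{dt}\|y\|^2+2\kappa\|\nabla y\|^2\le\Big(2L+\frac nT\Big)\|y\|^2+\frac Tn\|m\|^2 .$$
Gronwall's lemma and summation over $j$ give
$$\int_0^T\|\nabla(\zeta^n-\bar\zeta)\|^2dt\le Cn^{-1}\|m\|^2_{L^2(\Omega_T)}.$$
Together with (28), this settles the unloaded intervals. Over the pulses, the integral of $\|\nabla\zeta\|^2$ is at most $1/n$ by (20). That of $\|\nabla\bar\zeta\|^2$ tends to zero, since the pulses have total length at most $T/n$.

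*Part 3.* For the $L^2$ statement, leave the body unloaded until $T-\tau$ and apply one pulse with $z_0=R(T)\zeta_0$ and $z_1=z$.

Now let $z-1\in H^1(\Omega;\Gamma)$. Unloaded solutions have bounded right-hand sides, so they are continuous in $H^1$ at positive times. Hence $z_t=\min\{z,R(T-t)\zeta_0\}\to z$ in $H^1$ as $t\to0$. Steer the body so that $\|\zeta(T-t)-z_t\|\le t$, and leave it unloaded afterwards. Duhamel's formula and (4) give
$$\|\zeta(T)-z\|_{H^1}\le Ct^{1/2}+C\|z_t-z\|_{H^1}+\|(H(t)-\mathrm{Id})(z-1)\|_{H^1}\to0.\qquad∎$$

## 7 Limits of Controllability

We finally show that the two theorems depend on their respective hypotheses.

**Theorem 4.** *Let $\zeta_0=1$, and allow all tractions in $L^2((0,T)\times\Gamma)^N$.*

1. *Consider the model with saturation and $\phi=-b(\zeta)Q(x,\mathbf e)$, with $b,Q$ as in $(\mathfrak Q)$. If $\mathbf f\ne0$, the infimum of $\int_{\Omega_T}|\zeta-1|$ over all tractions and solutions is positive.*
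2. *Consider the set $\Xi$ of Definition 2 with $\phi=-|\mathbf e|^2$, $\mathbf f=0$ and $\zeta_*=0$. Let $B_1\Subset B_2\Subset\Omega$ be concentric balls. Let $0\le m\in C_0^\infty((0,T)\times B_1)$ be nonzero and so small that the solution of $\bar\zeta'-\kappa\Delta\bar\zeta=-m$, $\bar\zeta(0)=1$, satisfies $\bar\zeta\ge1/2$. Then $\bar\zeta$ has positive distance in $L^2(0,T;H^1(\Omega))$ from the admissible damage fields.*

*Proof. Part 1.* Suppose that $\zeta_n\to1$ in $L^1(\Omega_T)$, and put $y_n=\zeta_n-\zeta_*$. Testing (9) with $\vartheta y_n$, where $0\le\vartheta\in C_0^\infty(\Omega_T)$, gives
$$\int_{\Omega_T}\vartheta\big(\kappa|\nabla y_n|^2+c_0^2y_n^2|\mathbf e(\mathbf u_n)|^2\big)\le\frac12\int_{\Omega_T}y_n^2(\vartheta'+\kappa\Delta\vartheta)\to0 .$$
So $\nabla y_n$ and $y_n\mathbf e(\mathbf u_n)$ tend to zero in $L^2_{loc}(\Omega_T)$. Test (8) with $y_n^2\mathbf v$, where $\mathbf v\in C_0^\infty(\Omega_T)^N$. Then
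$$\Big|\int_{\Omega_T}y_n^2\,\mathbf f\cdot\mathbf v\Big|\le C\int_{\Omega_T}y_n|\mathbf e(\mathbf u_n)|\big(|\nabla\mathbf v|+|\mathbf v||\nabla y_n|\big)\to0 .$$
Since $y_n\to1-\zeta_*>0$, we conclude that $\mathbf f=0$.

*Part 2.* Suppose that admissible fields $\zeta_n$ converge to $\bar\zeta$ in $L^2(0,T;H^1)$. Put $\mathbf e_n=\mathbf e(\mathbf u_n)$ and $D=B_2\setminus\overline{B_1}$. Choose $0\le\psi\in C_0^\infty(0,T)$ with $\psi m=m$, and $0\le\chi\in C_0^\infty(B_2)$ with $\chi=1$ on $B_1$.

By (9), $|\mathbf e_n|^2\to m$ in distributions. Since $m$ vanishes near $\overline D$, we have $\int_0^T\psi\int_D|\mathbf e_n|^2\to0$.

The source is integrable, so $\mathbf u_n(t)\in H^1(B_2)^N$ for a.e. $t$ by Korn's inequality. As $D$ is connected, there is a rigid displacement $\mathbf r_n(t)$ with $\|\mathbf u_n-\mathbf r_n\|_{L^2(D)}\le C\|\mathbf e_n\|_{L^2(D)}$. The stress is square integrable and divergence free, so we may test with $\chi(\mathbf u_n-\mathbf r_n)$. This gives
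$$\int_{\Omega_T}\psi\chi\zeta_n|\mathbf e_n|^2\le C\int_0^T\psi\int_D|\mathbf e_n|^2\to0 .$$
On the other hand, testing (9) with $\psi\chi\zeta_n$ gives
$$\int_{\Omega_T}\psi\chi\zeta_n|\mathbf e_n|^2=\int_{\Omega_T}\Big(\frac12\psi'\chi\zeta_n^2-\kappa\psi\nabla\zeta_n\cdot\nabla(\chi\zeta_n)\Big)\longrightarrow\int_{\Omega_T}\bar\zeta m>0 .$$
This is a contradiction. ∎

*Remark 2.* The field $\bar\zeta$ of part 2 becomes approximable after either of two common modifications. For a Lipschitz isotropic material and a $C^2$ patch, one may truncate the source at any level above $\max m$ (Theorem 2). Alternatively, one may let the damage saturate at any $\zeta_*\in(0,1/2)$ (Theorem 3). Both give convergence in $L^2(0,T;H^1)$, in the first case by testing the difference of the equations with $\zeta_n-\bar\zeta$. Each modification therefore lowers the infimum of this tracking error from a positive number to zero, however high the truncation level or small the residual stiffness.

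*Remark 3.* We give no bound on the $L^2$ norm of the tractions or on the elastic energy in the walls. The controllability theorems do not cover unbounded sources of subquadratic growth, saturation at zero stiffness, or the irreversibility constraint $\zeta'\le0$.
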